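# THE EXACT THRESHOLD FOR ONE-BIT GROUP SUPPORT IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, including the leading constant, how many signs of Gaussian projections are needed to identify the active groups of a group-sparse vector. Suppose a unit vector is supported on at most $s$ out of $G\ge 2s$ groups of size $g$, and each active group has norm at least $\mu\le s^{-1/2}$. For $s\to\infty$ and $g/\log G\to\infty$, the threshold is

$$m^\star=\frac{\pi\,\Theta\sqrt{1-q}}{F(q)},\qquad \Theta=\frac{2\sqrt g\,(\sqrt{\log G}+\sqrt{\log s})}{\mu^2},\qquad q=\frac{\Theta}{\Theta+sg},$$

where $F$ is an explicit Gaussian integral. With $(1+\delta)m^\star$ measurements, a polynomial-time decoder finds the group support with probability tending to one. With $(1-\delta)m^\star$ measurements, the worst-case success probability of every decoder tends to zero. The converse rests on a new isoperimetric inequality for Gaussian matrices. The result also shows that group hard thresholding is exactly optimal in the highly undersampled regime.

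***Index Terms*—** 1-bit compressed sensing, group-sparsity, support identification, sharp threshold, Gaussian isoperimetry

## 1. INTRODUCTION

In 1-bit compressed sensing [1], a structured signal is observed through the signs of its linear projections. Koep, Behboodi and Mathar [2] analyzed this model for group-sparse vectors and gave reconstruction guarantees in the Euclidean norm. They also studied, by simulation, the task of deciding which groups are active. Their experiments suggest that this is possible from remarkably few measurements. The present work determines the exact number when the groups are large.

Euclidean guarantees do not answer this question. To detect a group of norm $\mu$ they require an error of order $\mu$. This costs at least a constant times $sg/\mu$ measurements [3], a rate attained for sparse vectors up to logarithmic factors [4, 5]. Lower bounds for block-sparse reconstruction appear in [6].

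Work on 1-bit support recovery has concentrated on ordinary sparsity. For signals in $\mathbb R^d$ with dynamic range $R$, it is known that $O(R^2s\log d)$ measurements suffice for a fixed signal [7], while Gaussian matrices need roughly $Rs^{3/2}$ rows to handle all signals at once [8]. Combinatorial designs obey different laws [3, 9]. Group selection is well understood when the signal itself is observed in white noise [10]. We are not aware of an earlier sharp threshold for group selection from signs.

We show that, for this task, Gaussian sign measurements act like an observation in white noise. The noise level is set by the Bayes-optimal overlap of the perceptron, which was computed in statistical physics [11] and established rigorously by Barbier et al. [12]. The main difficulty is the converse. The measurements are noiseless, so a weak group can only be concealed by uncertainty about the other coefficients.

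### Notation

Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\gamma$ for the standard Gaussian measure in any dimension, $Z$ for a standard normal variable, and $\varphi,\Phi$ for its density and distribution function. The entropy $H$ and binary entropy $H_2$ are in nats. The relation $a\sim b$ means $a/b\to1$, and $C$ denotes absolute constants. "With high probability" (w.h.p.) means with probability tending to one. For random quantities, $o(\cdot)$ is understood in probability.

## 2. SIGNAL AND ACQUISITION MODEL

Let $\mathcal I$ be a partition of $[d]$ into $G$ groups of size $g$. Denote by $\mathbf x_j$ and $\mathbf A_j$ the entries of $\mathbf x$ and the columns of $\mathbf A$ in group $j$, and put $\mathcal S(\mathbf x)=\{j:\mathbf x_j\neq\mathbf 0\}$.

**Definition 2.1** (Signal classes)**.** *The set $\Sigma_{\mathcal I,s}$ consists of the unit vectors with $|\mathcal S(\mathbf x)|\le s$. Its subset $\Sigma_{\mathcal I,s}(\mu)$ consists of those with $\|\mathbf x_j\|\ge\mu$ for all $j\in\mathcal S(\mathbf x)$.*

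A decoder receives a standard Gaussian matrix $\mathbf A\in\mathbb R^{m\times d}$ and $\mathbf y=\operatorname{sgn}(\mathbf A\mathring{\mathbf x})$, and returns an estimate $\hat{\mathcal S}$ of $\mathcal S=\mathcal S(\mathring{\mathbf x})$. It may be randomized and may know $s$ and $\mu$. The signal is arbitrary but is fixed before $\mathbf A$ is drawn. All limits are taken along sequences with

$$s\to\infty,\qquad G\ge 2s,\qquad g/\log G\to\infty,\qquad 0<\mu\le s^{-1/2}.\tag{1}$$

The last condition only says that $s$ active groups are possible.

**Definition 2.2** (Threshold)**.** *Put $K=sg$ and*

$$\tau=2\sqrt g\,\big(\sqrt{\log G}+\sqrt{\log s}\big),\qquad \Theta=\frac{\tau}{\mu^2},\qquad q=\frac{\Theta}{\Theta+K},$$

$$F(q)=\mathbb E\,\frac{e^{-qZ^2/2}}{\Phi(\sqrt q\,Z)},\qquad m^\star=\frac{\pi\,\Theta\sqrt{1-q}}{F(q)}.$$

Our main results, Thm. 4.1 and 5.1, show that identification switches from impossible to efficiently possible at $m^\star$. Since $F(0)=2$ and $F(1)\approx2.264$,

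$$m^\star\sim\frac{\pi}{2}\,\frac{\tau}{\mu^2}\quad(q\to0),\qquad\qquad m^\star\sim\frac{\pi}{F(1)}\,\frac{\sqrt{sg\,\tau}}{\mu}\quad(q\to1).\tag{2}$$

Note that Eq. (1) implies $\log G=o(\tau)$ and $\tau=o(g)$.

We will use the following rejection sampling device, which is known from halfspace learning [13].

**Definition 2.3** (Localization)**.** *Let $\mathbf z$ be a unit vector, $0<\varepsilon\le1$, and $\mathbf D=\mathbf I-(1-\varepsilon)\mathbf z\mathbf z^\top$. To localize at $(\mathbf z,\varepsilon)$, keep each row $\mathbf a$ independently with probability $\exp(-\frac12(\varepsilon^{-2}-1)\langle\mathbf a,\mathbf z\rangle^2)$, and replace it by $\mathbf D^{-1}\mathbf a$.*

Multiplying the densities shows that a row survives with probability $\varepsilon$, and that $\mathbf D^{-1}\mathbf a$ is then standard Gaussian. The survivors are thus Gaussian sign measurements of $\mathbf D\mathring{\mathbf x}$, where

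$$\|\mathbf D\mathring{\mathbf x}\|^2\le\varepsilon^2+\|\mathring{\mathbf x}-\mathbf z\|^2.\tag{3}$$

## 3. GEOMETRY OF THE CONSISTENCY CELL

For a convex set $\mathcal C$ of positive measure, let $\gamma_{\mathcal C}=\gamma(\cdot\mid\mathcal C)$, and denote its barycenter by $\mathbf b(\mathcal C)$. Under $\gamma_{\mathcal C}$, every 1-Lipschitz function $f$ satisfies [14, Ch. 5]

$$\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{4}$$

Applying this to linear functions and using Jensen's inequality gives, for $\mathcal C'\subset\mathcal C$,

$$\|\mathbf b(\mathcal C')-\mathbf b(\mathcal C)\|^2\le2\log\big(\gamma(\mathcal C)/\gamma(\mathcal C')\big).\tag{5}$$

Barycenters are therefore insensitive to a small fraction of the signs.

**Lemma 3.1.** *Let $\boldsymbol\xi$ be standard Gaussian, and let $Y,Y'$ be sign vectors which are functions of $\boldsymbol\xi$ with convex level sets.*

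*(a) It holds that $\mathbb E\|\mathbb E[\boldsymbol\xi|Y,Y']-\mathbb E[\boldsymbol\xi|Y]\|^2\le2H(Y'|Y)$.*

*(b) Let $Y,Y'\in\{\pm1\}^m$ and $\kappa\le1/2$. The probability that they differ in at most $\kappa m$ places while $\|\mathbb E[\boldsymbol\xi|Y]-\mathbb E[\boldsymbol\xi|Y']\|^2>8\lambda$ is at most $2e^{mH_2(\kappa)-\lambda}$.*

*Proof.* Part (a) is the average of Eq. (5). For (b), consider level sets $\mathcal C$ of $Y$ and $\mathcal C'$ of $Y'$ whose labels differ in at most $\kappa m$ places. Each level set occurs in at most $e^{mH_2(\kappa)}$ such pairs. The pairs with $\gamma(\mathcal C\cap\mathcal C')<e^{-\lambda}\max\{\gamma(\mathcal C),\gamma(\mathcal C')\}$ thus have total probability at most $2e^{mH_2(\kappa)-\lambda}$. For the other pairs, both barycenters lie within $\sqrt{2\lambda}$ of $\mathbf b(\mathcal C\cap\mathcal C')$. ∎

The next result is the overlap theorem of Barbier et al., specialized to a Gaussian prior and the sign channel.

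**Theorem 3.1** ([12, Thm. 2])**.** *Fix $c\ge0$. Let $\mathbf X\in\mathbb R^n$ have independent $\mathcal N(c,1)$ entries, let $\boldsymbol\Gamma\in\mathbb R^{m\times n}$ be standard Gaussian, and let $m/n\to\alpha\in(0,\infty)$. Draw $\mathbf X'$ from the posterior of $\mathbf X$ given $\boldsymbol\Gamma$ and $\operatorname{sgn}(\boldsymbol\Gamma\mathbf X)$. If*

$$\mathcal P(p)=\tfrac12\big(p+\log(1-p)\big)-\alpha\,\mathbb E\,H_2\Big(\Phi\Big(\sqrt{\tfrac{c^2+p}{1-p}}\,Z\Big)\Big)$$

*has a unique maximizer $p$ in $[0,1]$, then $|\langle\mathbf X,\mathbf X'\rangle|/n\to c^2+p$ in probability.*

To identify the maximizer, define

$$\bar p=\frac{c^2+p}{1+c^2},\qquad \alpha_c(p)=\frac{\pi p}{\sqrt{1-\bar p}\,F(\bar p)}.$$

Gaussian integration by parts gives $\mathcal P'(p)=\frac{p}{2(1-p)}\big(\alpha/\alpha_c(p)-1\big)$.

The function $\psi=\varphi/\Phi$ satisfies $-1<\psi'<0$ and $\psi(x)>\max\{0,-x\}$, so $x\psi'(x)<\psi(x)$. Hence $F(q)/\sqrt q=\sqrt{2\pi}\,\mathbb E\psi(\sqrt qZ)/\sqrt q$ is decreasing. It follows that $\alpha_c$ is an increasing bijection from $(0,1)$ to $(0,\infty)$, and that the unique maximizer solves $\alpha_c(p)=\alpha$. Observe also that

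$$m^\star=K\alpha_0(q),\qquad \frac{q}{1-q}\,K\mu^2=\tau.\tag{6}$$

We need Thm. 3.1 for the model

$$\mathbf y=\operatorname{sgn}\big(c\sqrt n\,\mathbf a+\boldsymbol\Gamma\boldsymbol\xi\big),\tag{7}$$

in which $\mathbf a\in\mathbb R^m$ and $\boldsymbol\Gamma\in\mathbb R^{m\times n}$ are independent, standard Gaussian and observed. The *cell* $\mathcal C$ is the convex set of all vectors that produce the same signs as $\boldsymbol\xi$. If $\boldsymbol\xi$ is standard Gaussian, its posterior is $\gamma_{\mathcal C}$.

**Lemma 3.2.** *Fix $p\in(0,1)$. Let $n\to\infty$ and $m\sim n\alpha_c(p)$, where $c\ge0$ may depend on $n$. Let $\boldsymbol\xi$ be standard Gaussian and $\mathbf b=\mathbf b(\mathcal C)$. Then $\|\mathbf b\|^2/n$ and $\langle\mathbf b,\boldsymbol\xi\rangle/n$ tend to $p$ in probability. If $c=0$, every fixed deviation has probability $e^{-\Omega(n)}$.*

*Proof.* By Eq. (4), applied to $\langle\boldsymbol\xi-\mathbf b,\mathbf b\rangle$, it suffices to treat $\|\mathbf b\|$. We may assume $c\to c_\infty\in[0,\infty]$.

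Suppose $c_\infty<\infty$. In Thm. 3.1 with mean $c_\infty$, let $\mathbf b'$ be the posterior mean of $\mathbf X-c_\infty\mathbf 1$. Eq. (4) and $\mathbb E\langle\mathbf 1,\mathbf b'\rangle^2\le n$ give $\langle\mathbf X,\mathbf X'\rangle=c_\infty^2n+\|\mathbf b'\|^2+o(n)$. Hence $\|\mathbf b'\|^2/n\to p$. In dimension $n+1$ and after a rotation, the signs of that model are $\operatorname{sgn}((c_\infty\sqrt{n+1}+\xi_0)\mathbf a+\boldsymbol\Gamma\boldsymbol\xi)$ with $\xi_0$ standard normal. They differ from $\mathbf y$ in $o(m)$ places, so Lem. 3.1(b) gives the claim.

Suppose $c_\infty=\infty$. Fix a large $c_1$, and localize along the column $\mathbf a$ with $\varepsilon=c_1/c$. The survivors follow model (7) with parameter $c_1$, and their number is asymptotic to $c_1n\pi p/(\sqrt{1-p}\,F(1))$. Their barycenter $\mathbf b_1$ therefore satisfies $\|\mathbf b_1\|^2/n\to p_1$, where $p_1\to p$ as $c_1\to\infty$.

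It remains to account for the discarded rows. The variable $u=ca_i$ has density at most $1/c$. Given $u$, row $i$ is discarded with probability at most $u^2/c_1^2$. By a fourth moment bound, $y_i\ne\operatorname{sgn}u$ has probability at most $\min\{\frac12,9u^{-4}\}$. Lem. 3.1(a) yields

$$\mathbb E\|\mathbf b-\mathbf b_1\|^2\le\frac{2m}{c\,c_1^2}\int u^2H_2\big(\min\{\tfrac12,9u^{-4}\}\big)\,du=O(n/c_1^2).$$

Letting $c_1\to\infty$ proves the claim.

Finally, let $c=0$ and fix $\eta>0$. Deleting rows amounts to overwriting their signs by $+1$. By Lem. 3.1(b) and a union bound, there is a $\kappa>0$ such that, with probability $1-e^{-\Omega(n)}$, no deletion of at most $\kappa m$ rows moves $\mathbf b$ by more than $\eta\sqrt n$. By rotation and scale invariance we may fix $\boldsymbol\xi$, and we call $\boldsymbol\Gamma$ stable if it has this property.

The stable matrices with $|\|\mathbf b\|-\sqrt{pn}|\le\eta\sqrt n$ have probability at least $1/2$. By concentration in product spaces [14, Ch. 1], $\boldsymbol\Gamma$ differs from one of them in at most $\kappa m$ rows with probability $1-e^{-\Omega(n)}$. If $\boldsymbol\Gamma$ is also stable, deleting those rows from both matrices gives $|\|\mathbf b\|-\sqrt{pn}|\le3\eta\sqrt n$. ∎

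## 4. GROUP SUPPORT IDENTIFICATION

We analyze three procedures, for small, intermediate and large $q$. Throughout this section, $\mathring{\mathbf x}\in\Sigma_{\mathcal I,s}$ is arbitrary and $\eta>0$ is fixed. Each procedure ends with a test of the form

$$\hat{\mathcal S}=\big\{j:V_j>g+2\sqrt{g\log G}+\eta\tau/2\big\}.\tag{8}$$

**Lemma 4.1.** *Suppose $V_j=\kappa_j\|\beta_j\mathring{\mathbf x}_j+\boldsymbol\zeta_j\|^2$, where each $\boldsymbol\zeta_j\in\mathbb R^g$ is standard Gaussian and $\max_j|\kappa_j-1|=o(\tau/g)$. No independence is assumed. Then w.h.p. $\hat{\mathcal S}\subset\mathcal S$, and $\hat{\mathcal S}$ contains every $j$ with $\beta_j^2\|\mathring{\mathbf x}_j\|^2\ge(1+\eta)\tau$.*

*Proof.* A $\chi^2_g$ variable exceeds $g+2\sqrt{g\lambda}+2\lambda$, or falls below $g-2\sqrt{g\lambda}$, with probability at most $e^{-\lambda}$ each [15]. By union bounds, w.h.p. $\|\boldsymbol\zeta_j\|^2\le g+2\sqrt{g\log G}+o(\tau)$ for all $j$, and

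$$\|\boldsymbol\zeta_j\|^2\ge g-2\sqrt{g\log s}-o(\tau),\qquad |\langle\boldsymbol\zeta_j,\mathring{\mathbf x}_j\rangle|\le2\sqrt{\log G}\,\|\mathring{\mathbf x}_j\|$$

for all $j\in\mathcal S$. If $\beta_j^2\|\mathring{\mathbf x}_j\|^2\ge\tau$, the cross term is $o(\beta_j^2\|\mathring{\mathbf x}_j\|^2)$ because $\log G=o(\tau)$. The factor $\kappa_j$ moves the threshold by $o(\tau)$. Both claims now follow from the definition of $\tau$. ∎

### 4.1. Group Hard Thresholding

**Lemma 4.2.** *One can write $\mathbf A^\top\mathbf y/\sqrt m=\beta\mathring{\mathbf x}+\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard Gaussian and $\mathbb P(|\beta-\sqrt{2m/\pi}|>\lambda)\le2e^{-\lambda^2/4}$.*

*Proof.* The component orthogonal to $\mathring{\mathbf x}$ is standard Gaussian and independent of $\mathbf A\mathring{\mathbf x}$. Complete it to $\boldsymbol\zeta$ by adding $Z\mathring{\mathbf x}$ with an independent $Z$. Then $\beta=\|\mathbf A\mathring{\mathbf x}\|_1/\sqrt m-Z$, which is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. ∎

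Hence the test (8) with $V_j=\|\mathbf A_j^\top\mathbf y\|^2/m$ identifies the support of every signal in $\Sigma_{\mathcal I,s}(\mu)$ w.h.p. once

$$m\ge(1+2\eta)\,\pi\Theta/2.\tag{9}$$

### 4.2. Barycentric Decoding

When $m$ is comparable to $K$, consistency with the signs carries additional information. Put $\sigma=(\tau/g)^{1/8}$ and $n=(s+1+\lceil\sqrt s\rceil)g$, and proceed as follows.

1. Apply the test of Sec. 4.1 to $\lceil\sigma^4K\rceil$ rows. Call the result $\mathcal T$ and discard these rows.
2. For each $j\notin\mathcal T$, let $\boldsymbol\Gamma^0$ consist of the columns of the groups in $\mathcal T\cup\{j\}$, padded to width $n$ by $n_0\ge\sqrt s\,g$ fresh Gaussian columns. Put $\boldsymbol\Gamma=(\boldsymbol\Gamma^0+\sigma\mathbf W)/\sqrt{1+\sigma^2}$ with a fresh Gaussian matrix $\mathbf W$.
3. Draw $n$ independent samples from the Gaussian measure conditioned on the cone $\{(\boldsymbol\xi,\mathbf w):\operatorname{sgn}(\boldsymbol\Gamma\boldsymbol\xi+\sigma\sqrt n\,\mathbf w)=\mathbf y\}$. Let $\hat{\mathbf b}$ be the average of their $\boldsymbol\xi$-parts.
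4. Put $V_j=n_0\|\hat{\mathbf b}_j\|^2/\|\hat{\mathbf b}_{\rm pad}\|^2$. Return $\mathcal T$ together with the groups that pass the test (8).

The padding columns calibrate the noise level, like the pseudovariables of [16]. The cone w.h.p. contains a unit ball at polynomial distance from the origin, centered at a multiple of $(\mathbf 0,\mathbf y)$. Step 3 therefore takes polynomial time, up to a negligible error in total variation [17].

**Lemma 4.3.** *Fix $p\in(0,1)$ and let $m\sim K\alpha_0(p)$. Then w.h.p. the output is a subset of $\mathcal S$ and contains every $j$ with $\frac p{1-p}K\|\mathring{\mathbf x}_j\|^2\ge(1+2\eta)\tau$.*

*Proof.* By Lem. 4.1 and 4.2, w.h.p. $\mathcal T\subset\mathcal S$, and the groups outside $\mathcal T$ have total squared norm $O(s\tau/(\sigma^4K))=O(\sigma^4)$. Condition on such a $\mathcal T$. The number of remaining rows, again denoted by $m$, satisfies $m\sim n\alpha_0(p)$.

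Fix $j$, and let $\bar{\mathbf x}\in\mathbb R^n$ be the restriction of $\mathring{\mathbf x}$ to $\mathcal T\cup\{j\}$, padded by zeros and normalized. We have $\sqrt{1+\sigma^2}\,\boldsymbol\Gamma^0=\boldsymbol\Gamma+\sigma\mathbf W'$ with a standard Gaussian $\mathbf W'$ independent of $\boldsymbol\Gamma$. Treating the omitted groups as noise gives

$$\mathbf y=\operatorname{sgn}(\boldsymbol\Gamma\bar{\mathbf x}+\sigma'\mathbf w'),\qquad \sigma'\sim\sigma,$$

with $\mathbf w'$ standard Gaussian and independent of $\boldsymbol\Gamma$.

Let $\phi$ be the angle between $\hat{\mathbf b}$ and $\bar{\mathbf x}$. We claim that every fixed deviation of $\cos\phi$ from $\sqrt p$ has probability $e^{-\Omega(n)}$. By rotation invariance, we may take $\bar{\mathbf x}=\boldsymbol\xi/\|\boldsymbol\xi\|$ with $\boldsymbol\xi$ standard Gaussian. Then $\mathbf y=\operatorname{sgn}(\boldsymbol\Gamma\boldsymbol\xi+\sigma\sqrt n\,\mathbf w)$, where $\mathbf w$ has conditional variance $\nu=\sigma'^2\|\boldsymbol\xi\|^2/(\sigma^2n)$.

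First replace $\nu$ by $1$. For every fixed $\kappa>0$, the vectors $\mathbf y$ and $\operatorname{sgn}(\boldsymbol\Gamma\boldsymbol\xi)$ differ in at most $\kappa m$ places with probability $1-e^{-\Omega(n)}$. The claim then follows from Lem. 3.1(b) and 3.2, with Eq. (4) controlling the sampling error.

For the actual $\nu$, the event $|\nu-1|>\kappa$ has probability $e^{-\Omega(n)}$. On its complement, the density relative to the case $\nu=1$ has second moment at most $(1-\kappa^2)^{-m/2}$. The Cauchy–Schwarz inequality with small $\kappa$ proves the claim.

The law of $\hat{\mathbf b}$ is invariant under rotations that fix $\bar{\mathbf x}$. Hence $\hat{\mathbf b}$ is a positive multiple of $\beta\bar{\mathbf x}+\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard Gaussian and

$$\beta=\|\boldsymbol\zeta-\langle\boldsymbol\zeta,\bar{\mathbf x}\rangle\bar{\mathbf x}\|\cot\phi-\langle\boldsymbol\zeta,\bar{\mathbf x}\rangle.$$

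Since $\log G=o(n)$, we have $\beta^2=(1+o(1))Kp/(1-p)$ for all $j$ simultaneously. Moreover, w.h.p. $n_0/\|\boldsymbol\zeta_{\rm pad}\|^2=1+O(\sqrt{\log G/n_0})=1+o(\tau/g)$ for all $j$. As $\|\bar{\mathbf x}_j\|\ge\|\mathring{\mathbf x}_j\|$, Lem. 4.1 completes the proof. ∎

### 4.3. Localized Decoding

For $m\gg K$, we first compute a rough estimate and then localize around it.

**Lemma 4.4.** *If $m\ge CK$, one can compute in polynomial time a unit vector $\mathbf z$ such that w.h.p. $\mathcal S(\mathbf z)\subset\mathcal S$ and $\|\mathbf z-\mathring{\mathbf x}\|\le CK/m$.*

*Proof.* Stage $l=0,\dots,L-1$ starts from a unit vector $\mathbf z$ with $\|\mathbf z-\mathring{\mathbf x}\|\le2\varepsilon$, where $\varepsilon=2^{-l}$. The initial vector is arbitrary. The stage uses $C_1\lambda/\varepsilon$ fresh rows, where $\lambda=K+L-l$ and $C_1$ is a large integer. The total is at most $3C_1K2^L$, so we can take $2^L$ of order $m/K$.

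Localize at $(\mathbf z,\varepsilon)$, form the vector of Lem. 4.2 from the survivors, and multiply it by $\mathbf D^{-1}$. With $\chi=(\varepsilon^{-1}-1)\langle\boldsymbol\zeta,\mathbf z\rangle$, the result is

$$\mathbf u=\beta'\mathring{\mathbf x}+\boldsymbol\zeta+\chi(\mathbf z-\mathring{\mathbf x}),\qquad \beta'=\beta/\|\mathbf D\mathring{\mathbf x}\|+\chi.$$

The last term of $\mathbf u$ has norm at most $2|\langle\boldsymbol\zeta,\mathbf z\rangle|$. With probability $1-Ce^{-\lambda}$, the following hold:

- $|\langle\boldsymbol\zeta,\mathbf z\rangle|\le\sqrt{2\lambda}$;
- every restriction of $\boldsymbol\zeta$ to $2s$ groups has norm at most $C\sqrt\lambda$, since $s\log G\le K$;
- $\beta'\ge\sqrt{C_1\lambda}/(C\varepsilon)$, by Eq. (3).

Among the $s$ largest groups of $\mathbf u$, keep those of norm greater than $2\sqrt g$. The resulting vector lies within $C\sqrt\lambda$ of $\beta'\mathring{\mathbf x}$. For large $C_1$ its normalization lies within $\varepsilon$ of $\mathring{\mathbf x}$, and we pass it to the next stage.

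The failure probabilities sum to $O(e^{-K})$. In the last stage, w.h.p. no inactive group of $\mathbf u$ has norm greater than $2\sqrt g$. ∎

Combining the three procedures gives the first half of the main result.

**Theorem 4.1.** *Assume Eq.* (1) *and fix $\delta\in(0,1)$. If $m\ge(1+\delta)m^\star$, there is a randomized polynomial-time decoder with*

$$\inf_{\mathring{\mathbf x}\in\Sigma_{\mathcal I,s}(\mu)}\mathbb P(\hat{\mathcal S}=\mathcal S)\to1.$$

*Proof.* Use $\lceil(1+\delta)m^\star\rceil$ rows. We choose $0<q_0<q_1<1$, and then a small $\eta$, depending only on $\delta$.

If $q\le q_0$ and $q_0$ is small, then Eq. (9) holds, and we use Sec. 4.1.

If $q_0<q<q_1$, we use Sec. 4.2. Along a subsequence on which $q$ converges, $m\sim K\alpha_0(p)$ with $\alpha_0(p)=(1+\delta)\lim\alpha_0(q)$. By compactness, $\frac p{1-p}\ge(1+3\eta)\lim\frac q{1-q}$ for small $\eta$. Eq. (6) and Lem. 4.3 give the claim.

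If $q\ge q_1$, put $p=q_1$. Compute $\mathbf z$ from $\lfloor\delta m^\star/4\rfloor$ rows by Lem. 4.4, and localize the other rows at $(\mathbf z,\varepsilon)$ with

$$\varepsilon=\frac{\alpha_0(p)}{(1+\delta/2)\,\alpha_0(q)}.$$

W.h.p. at least $\lceil K\alpha_0(p)\rceil$ rows survive, and we apply Sec. 4.2 to that many. Since $\|\mathbf z-\mathring{\mathbf x}\|\le C\varepsilon/(\delta\alpha_0(p))$, Eq. (3) gives $\|\mathbf D\mathring{\mathbf x}\|^2\le(1+\delta/2)\varepsilon^2$ if $q_1$ is close to $1$.

The vector $\mathbf D\mathring{\mathbf x}$ is supported in $\mathcal S$ and agrees with $\mathring{\mathbf x}$ outside $\mathcal S(\mathbf z)$. For $j\in\mathcal S\setminus\mathcal S(\mathbf z)$, Eq. (6) and the monotonicity of $F(q)/\sqrt q$ give

$$\frac p{1-p}K\,\frac{\|\mathring{\mathbf x}_j\|^2}{\|\mathbf D\mathring{\mathbf x}\|^2}\ge(1+\delta/2)\,\tau\,\frac{q/F(q)^2}{p/F(p)^2}\ge(1+\delta/2)\,\tau.$$

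By Lem. 4.3, the union of the output with $\mathcal S(\mathbf z)$ equals $\mathcal S$ w.h.p. ∎

## 5. NECESSARY NUMBER OF MEASUREMENTS

A weak group $\theta\mathbf v$ influences the signs only through the vector $\mathbf h=\mathbf A_j\mathbf v$. We first bound what the other observations reveal about $\mathbf h$. We then bound how well a decoder that does not know $\mathbf v$ can use this information.

### 5.1. The Information in One Column

**Lemma 5.1.** *In model* (7)*, fix $p\in(0,1)$ and let $m\sim n\alpha_c(p)$, $t\to\infty$ and $t^2=o(n)$. Let $\boldsymbol\xi$ have the law*

$$\rho=\mathcal N\big(\mathbf 0,(1-t^2/n)\mathbf I_{n-1}\big)\otimes\operatorname{Unif}[t,t+1].$$

*Write $\boldsymbol\Gamma=[\boldsymbol\Gamma',\mathbf h]$, and let $f$ be the conditional density of $\mathbf h$ given $(\mathbf a,\boldsymbol\Gamma',\mathbf y)$ with respect to $\gamma$. Then*

$$\log f(\mathbf h)\le\Big(\frac p{1-p}+o(1)\Big)\frac{t^2}2.$$

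*Proof.* Let $\mathcal C_\theta\subset\mathbb R^{n-1}$ be the section of the cell at last coordinate $\theta$. By Bayes' rule, $f(\mathbf h)=\rho(\mathcal C)/\mathbb P(\mathbf y\mid\mathbf a,\boldsymbol\Gamma')$. The quantity $\gamma(\mathcal C_0)$ does not depend on $\mathbf h$, and it sums to one over $\mathbf y$. So the denominator is at least $e^{-t}\gamma(\mathcal C_0)$ with probability at least $1-e^{-t}$. It remains to show that

$$\log\frac{\rho(\mathcal C)}{\gamma(\mathcal C)}\le(p+o(1))\frac{t^2}2,\qquad \log\frac{\gamma(\mathcal C)}{\gamma(\mathcal C_0)}\le\Big(\frac{p^2}{1-p}+o(1)\Big)\frac{t^2}2.\tag{10}$$

*Symmetrization.* Apply an independent uniform rotation to $\mathcal C$, $\boldsymbol\xi$ and $\rho$, and let $\mathbf e$ be the image of the last coordinate vector. The variable $\|\boldsymbol\xi\|^2$ is a $\chi^2_{n-1}$ variable, scaled by $1-o(1)$ and shifted to have mean $n+O(t)$. By the local central limit theorem, its law is within $o(1)$ of $\chi_n^2$ in total variation. The rotated pair $(\mathcal C,\boldsymbol\xi)$ therefore has the law considered in Lem. 3.2, up to $o(1)$. Together with Eq. (4), this gives

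$$\|\mathbf b\|^2=(p+o(1))n,\qquad \langle\mathbf b,\boldsymbol\xi\rangle=(p+o(1))n,\qquad \int\|\mathbf z\|\,d\gamma_{\mathcal C}=(1+o(1))\sqrt n.$$

Given this pair and $\langle\boldsymbol\xi,\mathbf e\rangle\in[t,t+1]$, the component of $\mathbf e$ orthogonal to $\boldsymbol\xi$ has a uniform direction. Thus

$$\mathbf e=(1+o(1))\,t\boldsymbol\xi/n+(1+o(1))\,\boldsymbol\zeta/\sqrt n,$$

with scalar $o(1)$ terms and a standard Gaussian $\boldsymbol\zeta$ independent of $(\mathcal C,\boldsymbol\xi)$.

Put $\omega=(t^2/n)^{1/4}$. Let $\mathcal G$ be the set of $\mathbf z\in\mathcal C$ for which $\|\mathbf z\|/\sqrt n$, $\langle\mathbf z,\mathbf b\rangle/n$ and $\langle\mathbf z,\boldsymbol\xi\rangle/n$ are within $\omega$ of their $\gamma_{\mathcal C}$-means. By Eq. (4), $\gamma_{\mathcal C}(\mathcal G^c)\le e^{-\Omega(t\sqrt n)}$, and $t\sqrt n\gg t^2$. Uniformly on $\mathcal G$,

$$\langle\mathbf z,\mathbf e\rangle=(p+o(1))t+(1+o(1))Y(\mathbf z),\qquad Y(\mathbf z)=\langle\mathbf z-\mathbf b,\boldsymbol\zeta\rangle/\sqrt n,\tag{11}$$

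and $Y(\mathbf z)$ is a centered Gaussian variable of variance $1-p+o(1)$.

*First bound.* With $\theta=\langle\mathbf z,\mathbf e\rangle$,

$$\frac{d\rho}{d\gamma}(\mathbf z)=\sqrt{2\pi}\,e^{\theta^2/2}\,\mathbb 1_{\{t\le\theta\le t+1\}}\Big(1-\frac{t^2}n\Big)^{-\frac{n-1}2}\exp\Big(-\frac{t^2(\|\mathbf z\|^2-\theta^2)}{2(n-t^2)}\Big).$$

This is at most $e^{2t^2}$ everywhere, and at most $e^{(1+o(1))t^2/2}$ on $\mathcal G$. By Eq. (11), a point of $\mathcal G$ with $\theta\ge t$ has $Y(\mathbf z)\ge(1-p-o(1))t$. The Gaussian tail bound and Markov's inequality over $\boldsymbol\zeta$ show that these points have $\gamma_{\mathcal C}$-measure at most $e^{-(1-p-o(1))t^2/2}$. Integrating the density against $\gamma_{\mathcal C}$ gives the first part of Eq. (10).

*Second bound.* We compare independent posterior samples, as in Talagrand's analysis of the perceptron [18]. Fix $\eta>0$, and draw $M=\lceil\exp((1+\eta)\frac{p^2t^2}{2(1-p)})\rceil$ samples $\mathbf z^i$ from $\gamma_{\mathcal C}$. By Eq. (4), w.h.p. all lie in $\mathcal G$ and satisfy $|\langle\mathbf z^i-\mathbf b,\mathbf z^l-\mathbf b\rangle|\le\omega n$ for $i\ne l$.

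The Sudakov–Fernique inequality and Gaussian concentration then show that both $\max_iY(\mathbf z^i)$ and $-\min_iY(\mathbf z^i)$ are at least

$$(1-o(1))\sqrt{2(1-p)\log M}=(\sqrt{1+\eta}-o(1))\,pt.$$

By Eq. (11), w.h.p. both open halfspaces bounded by $\mathbf e^\perp$ contain a sample. A set of measure below $1/M$ is missed by all samples with probability at least $1/4$. Hence w.h.p. both halfspaces have $\gamma_{\mathcal C}$-measure at least $1/M$.

It follows that $\gamma(\mathcal C_\theta)\ge\gamma(\mathcal C)/M$ for some $\theta>0$ and some $\theta<0$. The function $\theta\mapsto\gamma(\mathcal C_\theta)$ is log-concave by Prékopa's theorem, so the same bound holds at $\theta=0$. Letting $\eta\to0$ completes the proof. ∎

### 5.2. An Isoperimetric Inequality for Gaussian Matrices

The next lemma states that conditioning on $\mathbf B\mathbf v\in E$, for an unknown direction $\mathbf v$, is no easier to detect than a shift of a standard normal variable by $\sqrt{2/g}\,\log(1/\gamma(E))$. It is related to the sampling theorem of Klartag and Regev [19], which does not provide sharp constants. The proof follows the martingale approach to Gaussian isoperimetry [20].

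**Lemma 5.2.** *Let $\mathbf B\in\mathbb R^{m\times g}$ be standard Gaussian, and let $\mathbf v$ be independent and uniform on $\mathbb S^{g-1}$. Suppose $\Lambda=o(g)$ and $r=\Lambda/\sqrt g\to\infty$. Fix $a>0$ and $a'>1-a$. Then eventually, for all $m$ and all measurable sets $E\subset\mathbb R^m$ and $T\subset\mathbb R^{m\times g}$,*

$$\gamma(E)\ge e^{-\Lambda},\ \ \gamma(T)\le e^{-a^2r^2}\quad\Longrightarrow\quad \mathbb P(\mathbf B\notin T\mid\mathbf B\mathbf v\in E)\ge\Phi(-\sqrt2\,a'r).$$

*Proof.* Fix a small $\eta>0$ and put $\epsilon=\exp(-(1+a^2+a'^2)r^2)$. Let $\mathbf B_t$ be a matrix Brownian motion with $\mathbf B_1=\mathbf B$. For each $\mathbf v$, define

$$X_t=\epsilon+\frac{\mathbb P(\mathbf B_1\mathbf v\in E\mid\mathbf B_t)}{\gamma(E)},\qquad \Phi(N_t)=\epsilon+(1-2\epsilon)\,\mathbb P(\mathbf B_1\in T\mid\mathbf B_t).$$

Both are bounded martingales. For $t<1$ they are smooth functions of $\mathbf B_t$ with bounded derivatives, and

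$$dX=X\langle\mathbf u,d\mathbf B\,\mathbf v\rangle,\qquad dN=\langle\mathbf R,d\mathbf B\rangle+\tfrac12N\|\mathbf R\|^2dt,$$

where $\mathbf u$ depends on $\mathbf v$ but the matrix $\mathbf R$ does not. Put $\ell=\log X$, so that $-O(r^2)\le\ell\le\Lambda+1$, and set

$$\Delta(\ell)=(1+\eta)\sqrt{\tfrac2g\big((1+2\eta)^2\Lambda^2-(\ell+\eta\Lambda)^2\big)},\qquad Y=N+\Delta(\ell).$$

We show that $\mathbb E_{\mathbf v}[X\Phi(Y)]$ is a supermartingale. By Itô's formula, the drift of $X\Phi(Y)$ is

$$X\varphi(Y)\Big[-\tfrac12\Delta\|\mathbf R\|^2+(1-Y\Delta')\langle\mathbf u,\mathbf R\mathbf v\rangle+\tfrac12\big(\Delta'+\Delta''-Y\Delta'^2\big)\|\mathbf u\|^2\Big].$$

Since $r^2=o(\Lambda)$, we have $\ell+\eta\Lambda\ge\eta\Lambda/2$. Uniformly on the range of $\ell$, the function $\Delta$ is of order $r$, the derivative $\Delta'$ is negative and of order $r/\Lambda$, and $\Delta''=O(r/\Lambda^2)$. Also $Y=O(r)$, so $Y\Delta'=o(1)$. Maximize over $\mathbf u$ and use $\Delta|\Delta'|=2(1+\eta)^2(\ell+\eta\Lambda)/g$. With $W=X\varphi(Y)\Delta$, the drift is at most

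$$\frac W2\Big[-\|\mathbf R\|^2+\frac{1+o(1)}{1+\eta}\cdot\frac{g\|\mathbf R\mathbf v\|^2}{2(1+\eta)(\ell+\eta\Lambda)}\Big].\tag{12}$$

Let $\bar W=W/\mathbb E_{\mathbf v}W$. Both $X$ and $\varphi(Y)$ are at least $e^{-O(r^2)}$ for every $\mathbf v$. Hence $\log\bar W\le\ell+O(r^2)\le\ell+\eta\Lambda$.

For a unit vector $\mathbf w$, put $Q=g\langle\mathbf w,\mathbf v\rangle^2/(2+2\eta)$. Comparison with Gaussian moments gives $\mathbb E_{\mathbf v}e^Q\le\sqrt{1+1/\eta}$. Young's inequality $\bar WQ\le\bar W\log\bar W+e^Q$ now yields

$$\mathbb E_{\mathbf v}\frac{\bar WQ}{\ell+\eta\Lambda}\le1+\frac{2\sqrt{1+1/\eta}}{\eta\Lambda}=1+o(1).$$

Applying this to the direction of each row of $\mathbf R$ shows that the average of Eq. (12) over $\mathbf v$ is eventually nonpositive.

Finally, compare the times $0$ and $1$ by bounded convergence. As $\Delta\ge0$, we obtain

$$\mathbb P(\mathbf B\in T\mid\mathbf B\mathbf v\in E)\le2\epsilon+\Phi\big(N_0+\sqrt2(1+\eta)(1+2\eta)r\big).$$

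Here $N_0\le-(\sqrt2a-o(1))r$. For small $\eta$, the right-hand side is eventually at most $\Phi(\sqrt2a'r)$. ∎

*Remark 5.1.* The value $1-a$ cannot be lowered. To see this, let $E$ be a halfspace in the first coordinate, and let $T$ threshold the norm of the first row of $\mathbf B$.

### 5.3. The Converse

We can now prove the second half of the main result.

**Theorem 5.1.** *Assume Eq.* (1) *and fix $\delta\in(0,1)$. If $m\le(1-\delta)m^\star$, then every decoder satisfies*

$$\inf_{\mathring{\mathbf x}\in\Sigma_{\mathcal I,s}(\mu)}\mathbb P(\hat{\mathcal S}=\mathcal S)\to0.$$

*Proof.* We construct a random signal that lies in the class w.h.p. and whose support every decoder misses w.h.p.

*Parameters.* Passing to a subsequence, assume $q\to q_\infty$.

- If $q_\infty=0$, take $c=0$ and a small fixed $p>0$.
- If $0<q_\infty<1$, take $c=0$ and $p=q_\infty$.
- If $q_\infty=1$, take $p=1-\delta/4$ and choose $c\to\infty$ so that $\bar p=q$.

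Put $n=\lfloor(1-\delta/2)\Theta(1-\bar p)/p\rfloor$. In each case, eventually $n\le(1-\delta/4)K$. Moreover,

$$n\alpha_c(p)\sim(1-\delta/2)\,\frac{\pi\Theta\sqrt{1-\bar p}}{F(\bar p)},$$

which eventually exceeds $(1-\delta)m^\star$. Extra rows can be ignored, so we may assume $m\sim n\alpha_c(p)$. Let $t^2=(1+\delta/4)\mu^2(1+c^2)n$. Then

$$\frac p{1-p}\,t^2\sim(1+\delta/4)(1-\delta/2)\,\tau.\tag{13}$$

In particular, $t\to\infty$ and $t^2=o(g)$. We also have $t^2=o(n)$: this follows from $\mu\to0$ when $c=0$, and from $n$ being of order $K$ otherwise.

*The random signal.* Put $k=\lceil s/\log s\rceil$, and call the last $G-s+k$ groups *candidates*. Before normalization, the signal has three independent parts.

- The first group holds a fixed vector of norm $c\sqrt n$.
- The next $\lceil(n-1)/g\rceil$ groups hold $n-1$ independent $\mathcal N(0,1-t^2/n)$ entries, at fixed positions spread evenly among them.
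- Uniformly chosen distinct candidates $j_1,\dots,j_k$ hold vectors $\theta_i\mathbf v_i$, with independent uniform $\theta_i\in[t,t+1]$ and $\mathbf v_i\in\mathbb S^{g-1}$.

The first two parts eventually fit into the first $s-k$ groups. Since $k\mu^2\to0$, the squared norm of the signal is $(1+o(1))(1+c^2)n$. Since $t^2=o(\min\{g,n\})$ and $\log s=o(g)$, w.h.p. every active group has norm at least $t$. The normalized signal thus lies in $\Sigma_{\mathcal I,s}(\mu)$ w.h.p.

Put $\mathbf h_i=\mathbf A_{j_i}\mathbf v_i$. Let $f_i$ be the density of $\mathbf h_i$ with respect to $\gamma$, conditional on $\mathbf y$, the noncandidate columns and $(\theta_l,\mathbf h_l)_{l\ne i}$. Given $(\theta_l)_{l\ne i}$, the first group and the other weak groups contribute a known Gaussian offset. We are therefore in model (7) with a parameter $c'$ satisfying $1+c'^2\sim1+c^2$. By Lem. 5.1 and Eq. (13), uniformly in $i$,

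$$\mathbb P\big(\log f_i(\mathbf h_i)>(1-\delta/4)\tau/2\big)\to0.\tag{14}$$

*Counting competitors.* Define $L_i(\mathbf B)=\mathbb E_{\mathbf v}f_i(\mathbf B\mathbf v)$. Let $U_i$ be the number of inactive candidates $j$ with $L_i(\mathbf A_j)\ge L_i(\mathbf A_{j_i})$, and let $U=\sum_iU_i$.

Condition on $\mathbf A$, $\mathbf y$, the randomness of the decoder and $(j_l,\theta_l,\mathbf v_l)_{l\ne i}$. The posterior probability $w_j$ that $j_i=j$ is proportional to $L_i(\mathbf A_j)$ on the unoccupied candidates. The decoder can be correct only if $\hat{\mathcal S}$ consists of the other active groups and one such candidate $\hat\jmath$. In that case,

$$w_{\hat\jmath}\,\big|\{j\ne\hat\jmath:w_j\ge w_{\hat\jmath}\}\big|\le1-w_{\hat\jmath}.$$

Averaging gives $\mathbb E[U_i\mathbb 1_{\{\hat{\mathcal S}=\mathcal S\}}]\le\mathbb P(\mathcal S\setminus\hat{\mathcal S}=\{j_i\})$. The events on the right are disjoint, so $\mathbb E[U\mathbb 1_{\{\hat{\mathcal S}=\mathcal S\}}]\le1$. It therefore suffices to prove that $U\to\infty$ in probability.

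*Existence of many competitors.* Put $\Lambda=(1-\delta/8)\tau/2$, so that

$$r=\Lambda/\sqrt g=(1-\delta/8)\big(\sqrt{\log G}+\sqrt{\log s}\big).$$

Along a subsequence, $\sqrt{\log G}/r\to a_0>0$ and $\sqrt{\log s}/r\to a_1$ with $a_0+a_1>1$. Choose $0<a<a_0$ and $a'$ with $1-a<a'<a_1$. Writing $\kappa=\Phi(-\sqrt2a'r)$, we have

$$Ge^{-a^2r^2}\to\infty,\qquad k\kappa\to\infty.\tag{15}$$

With $L_i$ held fixed, define

$$T_i=\big\{\mathbf B:\gamma\{\mathbf B':L_i(\mathbf B')\ge L_i(\mathbf B)\}\le e^{-a^2r^2}\big\},\qquad E_i=\big\{\mathbf h:\mathbb P(\mathbf B\notin T_i\mid\mathbf B\mathbf v=\mathbf h)<\kappa\big\}.$$

Then $\gamma(T_i)\le e^{-a^2r^2}$, so Lem. 5.2 forces $\gamma(E_i)<e^{-\Lambda}$. By Eq. (14), $\mathbb P(\mathbf h_i\in E_i)\le o(1)+e^{-\delta\tau/16}$. Hence w.h.p. $\mathbf h_i\notin E_i$ for at least $k/2$ indices.

Now condition on $\mathbf y$, the noncandidate columns and all $(j_l,\theta_l,\mathbf h_l)$. This fixes every $L_i$, $T_i$ and $E_i$. The candidate blocks remain independent. The inactive ones are standard Gaussian, and $\mathbf A_{j_i}$ has the law of $\mathbf B$ given $\mathbf B\mathbf v=\mathbf h_i$.

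By Eq. (15), w.h.p. $\mathbf A_{j_i}\notin T_i$ for some $i$. For the first such $i$, each of the $G-s\ge G/2$ inactive candidates contributes to $U_i$ independently with probability greater than $e^{-a^2r^2}$. By Eq. (15) again, $U\to\infty$ in probability. ∎

*Remark 5.2.* If exactly $s$ groups are active and the test of Sec. 4.1 succeeds, then the $s$ largest groups of $\mathbf A^\top\mathbf y$ are the active ones. By Eqs. (2) and (9), the group hard thresholding scheme of [2] therefore attains $m^\star$ whenever $\Theta=o(sg)$. For $\mu^2=1/s$, this is $\pi s\sqrt g(\sqrt{\log G}+\sqrt{\log s})$ signs, a vanishing fraction of the number of nonzero coefficients.

*Remark 5.3.* Without quantization, $sg+1$ Gaussian measurements identify the support for every $\mu$. Indeed, $\mathbf A\mathring{\mathbf x}$ almost surely lies outside the span of any $s$ groups that omit an active one. By Eq. (2), the cost of quantization is thus an unbounded factor when $\Theta\gg sg$. Even then, $m^\star$ is smaller than the $sg/\mu$ measurements of the Euclidean approach by a factor of order $\sqrt{sg/\tau}\gg\sqrt s$.

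## 6. CONCLUSION

We located the sharp threshold for identifying the group support from Gaussian sign measurements, for every admissible minimum group norm, and showed that it is attained in polynomial time. In the highly undersampled regime it grows like $\sqrt g/\mu^2$ and is reached by group hard thresholding. For very weak groups it grows like $s^{1/2}g^{3/4}/\mu$, up to the logarithmic factor in Eq. (2). The results are asymptotic, concern a signal fixed in advance, and require $g/\log G\to\infty$. The exact constant for groups of size $O(\log G)$ is not addressed here.

## 7. REFERENCES

[1] P. T. Boufounos and R. G. Baraniuk, "1-bit compressive sensing," in *Proc. CISS*, 2008, pp. 16–21.

[2] N. Koep, A. Behboodi, and R. Mathar, "Performance analysis of one-bit group-sparse signal reconstruction," in *Proc. IEEE ICASSP*, 2019.

[3] J. Acharya, A. Bhattacharyya, and P. Kamath, "Improved bounds for universal one-bit compressive sensing," arXiv:1705.00763, 2017.

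[4] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Transactions on Information Theory*, vol. 59, no. 4, pp. 2082–2102, 2013.

[5] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," in *Proc. IEEE FOCS*, 2022.

[6] A. Barik and J. Honorio, "Information theoretic limits for standard and one-bit compressed sensing with graph-structured sparsity," arXiv:1811.06635, 2018.

[7] A. Gupta, R. Nowak, and B. Recht, "Sample complexity for 1-bit compressed sensing and sparse classification," in *Proc. IEEE ISIT*, 2010, pp. 1553–1557.

[8] S. Bansal, A. Bhattacharyya, A. Chaturvedi, and J. Scarlett, "Universal 1-bit compressive sensing for bounded dynamic range signals," arXiv:2202.10611, 2022.

[9] X. Li and A. Mazumdar, "Support recovery in one-bit compressed sensing with near-optimal measurements and sublinear time," arXiv:2511.10777, 2025.

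[10] C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov, "Variable selection, monotone likelihood ratio and group sparsity," arXiv:2112.15042, 2021.

[11] A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning*, Cambridge University Press, 2001.

[12] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proceedings of the National Academy of Sciences*, vol. 116, no. 12, pp. 5451–5460, 2019; arXiv:1708.03395.

[13] I. Diakonikolas, D. M. Kane, and A. Stewart, "Learning geometric concepts with nasty noise," in *Proc. ACM STOC*, 2018.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[15] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, vol. 28, no. 5, pp. 1302–1338, 2000.

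[16] Y. Wu, D. D. Boos, and L. A. Stefanski, "Controlling variable selection by the addition of pseudovariables," *Journal of the American Statistical Association*, vol. 102, pp. 235–243, 2007.

[17] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," in *Proc. IEEE FOCS*, 2006.

[18] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. II, Springer, 2011.

[19] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *Proc. ACM STOC*, 2011.

[20] F. Barthe and B. Maurey, "Some remarks on isoperimetry of Gaussian type," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 36, no. 4, pp. 419–434, 2000.
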